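# Optimal Rates of Continuous-Time Algorithms with Bounded Acceleration for Convex-Concave Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A change of clock gives a continuous-time algorithm any convergence rate, so a rate can be optimal only relative to a resource. This paper limits the acceleration of the point at which the cost function is measured. It determines the best dimension-free worst-case rate over all algorithms that use exact local measurements. For twice continuously differentiable bilinear saddle point problems with bounded gradient variation and bounded coupling, the rate is $\Theta(1/t^2)$, and the primal-dual Nesterov flow of Zeng, Dou and Chen attains it. If gradients are Lipschitz and the acceleration is bounded in mean square, the rate is $\Theta(1/t^8)$ for bilinear coupling and $\Theta(1/t^4)$ for general convex-concave coupling. Under a pointwise bound, these two rates hold up to logarithmic factors. The lower bounds cover randomized algorithms and measurements of derivatives of every order. The results also give the order of the least settling time for smooth strongly convex-concave problems under the mean-square bound.

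*Keywords:* Accelerated method, continuous-time algorithm, lower bound, bounded acceleration, saddle point problem.

## 1. INTRODUCTION

Convex-concave saddle point problems arise from constrained optimization, games and network coordination. In control they are often solved by dynamical systems, whose quality is judged by the decay of the error in time.

Su et al. (2016) derived a differential equation with rate $O(1/t^2)$ from the method of Nesterov (1983). Zeng et al. (2020) obtained the same rate for bilinear saddle point problems by letting each variable react to an extrapolation of the other. Later work added time scaling (see He et al. (2024)) and proved trajectory convergence and $o(1/t^2)$ estimates for each fixed problem (see He and Fang (2026)).

The rate $O(1/t^2)$ is often called optimal, by analogy with the query bounds of Nemirovskii and Yudin (1983). Those bounds do not apply here: a trajectory makes a continuum of queries, and rescaling time yields arbitrarily fast rates (see Wibisono et al. (2016)). The closest earlier results normalize the vector field. Muehlebach and Jordan (2020) bound the local exponential rate of autonomous equations near a nondegenerate minimizer. Ushiyama et al. (2022, 2025) compare the time rescalings of a given equation through numerical stability. Neither approach gives a lower bound for all algorithms.

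Zeng et al. (2020) suggest another normalization. They regard their algorithm as well defined because its acceleration stays bounded. For a moving sensor or a physical plant, this is an actuator limit. It leads to two questions:

(1) Can any algorithm with bounded acceleration guarantee a rate better than $O(1/t^2)$?

(2) What is the best rate, and how does it depend on smoothness and coupling?

The contributions are as follows. All rates are worst-case and dimension-free, with exact local measurements and free internal computation.

- We prove lower bounds for every randomized algorithm, even if the acceleration is bounded only on average. To our knowledge, these are the first lower bounds of this kind.
- We show that the flow of Zeng et al. (2020), with a constant gain, is minimax optimal up to a constant factor for $C^2$ problems with bounded gradient variation and bounded coupling. In particular, Nesterov's equation is optimal for $C^2$ convex functions with bounded gradient.
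- For Lipschitz gradients, the optimal rate is $1/t^8$ with bilinear coupling and $1/t^4$ with general coupling. The bounds match up to constants under a mean-square limit and up to logarithms under a pointwise limit. We also treat Hölder gradients in the bilinear case, and limits on any derivative of order $p\ge2$.

Section 2 states the model and the algorithms. Section 3 presents the theorems, and Section 4 applies them to settling times. Section 5 concludes. The theorems are proved in the appendices.

## 2. PROBLEM FORMULATION AND ALGORITHMS

### 2.1 Notation

$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $s_+=\max\{s,0\}$. An integer $p\ge2$ is fixed, and
$$\theta=1-\frac{3}{2p}\in\Big[\frac14,1\Big).$$
The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change between occurrences.

### 2.2 Problem Formulation

Consider
$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}L(x,y).\tag{1}$$

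*Assumption 1.* $L$ is convex-concave and continuously differentiable, and has a saddle point $z^*$ with $\|z^*\|\le R$.

Write $z=(x,y)$ and $F=(\nabla_xL,-\nabla_yL)$. For $u=(u_x,u_y)$, define
$$Q(z,u)=L(x,u_y)-L(u_x,y),\qquad \operatorname{Gap}(z)=\max_{\|u\|\le2R}Q(z,u).$$
Then $0\le Q(z,z^*)\le\operatorname{Gap}(z)$ and $Q(z,u)\le\langle F(z),z-u\rangle$. Zeng et al. (2020) measure the error by $Q(z,z^*)$. We prove lower bounds for that quantity and upper bounds for $\operatorname{Gap}$, so every result holds for both.

We use two classes of problems satisfying Assumption 1.

- The *bilinear class* $\mathcal B_\nu(H,R)$, $0\le\nu\le1$, consists of the functions $L=f(x)+y^\top(Ax-b)-g(y)$ for which $\Phi(z)=f(x)+g(y)+b^\top y$ satisfies
$$\|\nabla\Phi(z)-\nabla\Phi(z')\|\le H\|z-z'\|^\nu.$$
The matrix $A$ is arbitrary. With $Jz=(A^\top y,-Ax)$, we have $F=\nabla\Phi+J$ and
$$Q(z,u)=\Phi(z)-\Phi(u)+\langle Ju,z-u\rangle.\tag{2}$$
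- The *general class* $\mathcal C(H,R)$ consists of the functions for which $F$ is $H$-Lipschitz.

*Definition 1.* An *algorithm* with horizon $T$ assigns to each $L$ in a class a trajectory $z:[0,T]\to\mathbb R^{2d}$ and an output $\hat z$, subject to two conditions.

(a) $z^{(p-1)}$ is absolutely continuous, and $z(0)=\dots=z^{(p-1)}(0)=0$.

(b) If $L'$ is in the class and equals $L$ on a neighborhood of $z([0,t])$, then the trajectories for $L$ and $L'$ agree on $[0,t]$. If $t=T$, the outputs also agree.

A *randomized algorithm* is a random choice of such an algorithm, with measurable output.

*Remark 1.* Condition (b) says only that $L$ is learned where the trajectory has been. It allows derivatives of all orders, arbitrary internal states, growing gains and resets. The output need not have been visited. ◊

For $a>0$, we consider three budgets, each to be respected on every problem in the class:
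$$\begin{aligned}
\text{peak:}&\quad \|z^{(p)}(t)\|\le a\ \text{ for almost all }t,\\
\text{energy:}&\quad \textstyle\int_0^T\|z^{(p)}\|^2\,dt\le a^2T,\\
\text{fuel:}&\quad \textstyle\int_0^T\|z^{(p)}\|\,dt\le aT.
\end{aligned}$$
Each implies the next. Bounded acceleration is the case $p=2$. Define
$$N=(aT^p/R)^{2/(2p-3)},\quad\text{so that}\quad T=(R/a)^{1/p}N^\theta,\tag{3}$$
and
$$\varepsilon(n)=\begin{cases}HR^{1+\nu}n^{-(1+3\nu)/2}&\text{for }\mathcal B_\nu(H,R),\\ HR^2n^{-1}&\text{for }\mathcal C(H,R).\end{cases}$$

### 2.3 Accelerated Algorithms

The first algorithm is the flow of Zeng et al. (2020), applied to $\beta L$:
$$\ddot z=-\frac\alpha t\dot z-\beta\Big(\nabla\Phi(z)+J\big(z+\tfrac t2\dot z\big)\Big),\qquad t\ge t_0.\tag{4}$$
The trajectory rests at the origin until $t_0$.

The second algorithm samples $F$ along a curve. Given $K\ge1$, start from $z_0=w_0=0$ and set, for $k=1,\dots,K$,
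$$q_k=(1-\tau_k)z_{k-1}+\tau_kw_{k-1},\qquad z_k=(1-\tau_k)z_{k-1}+\tau_kw_k.\tag{5a}$$
For the bilinear class, use
$$\tau_k=\frac2{k+1},\qquad w_k=(I+hkJ)^{-1}\big(w_{k-1}-hk\nabla\Phi(q_k)\big),\tag{5b}$$
where $h=K(RK^{-3/2})^{1-\nu}/(8(K+1)H)$. For the general class, use
$$\tau_k=\frac1k,\qquad w_k=-\frac{k}{4H}F(q_k).\tag{5c}$$
Put $q_0=0$, $q_{K+1}=q_{K+2}=z_K$ and $d_k=q_{k+1}-2q_k+q_{k-1}$. Fix a $C^\infty$ function $\chi$ with $\chi(s)=0$ for $s\le0$ and $\chi(s)=s$ for $s\ge1$. The trajectory is
$$z(t)=Z\big((K+2)(t/T)^{1/\theta}\big),\qquad Z(s)=\sum_{k=1}^{K+1}\chi(s-k)\,d_k.\tag{5d}$$
Comparing second differences gives $Z(k)=q_k$. On $[k,k+1]$ the curve uses only $q_0,\dots,q_{k+1}$, which are known once $F(q_k)$ has been measured. Hence (5) satisfies Definition 1. It ends at rest at $z_K$.

*Remark 2.* The matrix $A$ need not be known in advance. Its $i$th column is $[\nabla_yL(\ell e_i,0)-\nabla_yL(0,0)]/\ell$ for every $\ell>0$. A move of length $\ell$ from rest to rest takes time $C(\ell/a)^{1/p}$ under the peak budget. Thus $A$ can be measured in arbitrarily short time, and $\nabla\Phi=F-J$ is then available. Reserving half the horizon for this changes only constants, so we treat $A$ as known in (5). ◊

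## 3. MAIN RESULTS

### 3.1 Lower Bound for All Algorithms

**Theorem 1.** Let $N\ge1$ and $d\ge CN^{2p+5}$. Consider any randomized algorithm on $\mathcal B_\nu(H,R)$ or $\mathcal C(H,R)$ that respects the fuel budget. There is a problem in the class for which
$$Q(\hat z,z^*)\ge c\,\varepsilon(N)$$
with probability at least $1/4$. For $\mathcal B_\nu(H,R)$, this remains true on the subclass $L(x,y)=f(x)$ with $f\in C^\infty$.

The proof is in Appendix A.

*Remark 3.* The mechanism is simplest for $p=2$. The hard problem contains about $n$ hidden directions. A new one appears only after a displacement of order $Rn^{-3/2}$ along recently discovered ones. The trajectory has almost no velocity in a direction that it has not yet seen, so this takes time of order $\sqrt{R/a}\,n^{-3/4}$. Finding all the directions therefore takes time of order $\sqrt{R/a}\,n^{1/4}$. ◊

### 3.2 Analysis of Algorithm (4)

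**Theorem 2.** Let $p=2$, $\alpha\ge3$, $t_0^2=4\alpha^{3/2}R/a$ and $\beta=a/(8\alpha^{3/2}H)$. Suppose that $L\in\mathcal B_0(H,R)$, that $f,g\in C^2$, and that $\|A\|R\le H$. Then the solution of (4) satisfies, for all $t\ge t_0$,
$$\|\ddot z(t)\|\le a,\qquad \operatorname{Gap}(z(t))\le32\alpha^{5/2}\frac{HR^2}{at^2}.$$

The proof is in Appendix B.

For $p=2$ and $\nu=0$, we have $\varepsilon(N)=HR^2/(aT^2)$. The hard problems of Theorem 1 satisfy the hypotheses of Theorem 2 and have $\|\nabla f\|\le H/2$. Hence, for fixed $\alpha$, **algorithm (4) is minimax optimal on this class up to a constant factor, under each budget and at all horizons $T\ge t_0$ simultaneously.** The case $L=f(x)$, $\alpha=3$ gives the same conclusion for the equation of Su et al. (2016), started at $t_0$.

### 3.3 Analysis of Algorithm (5)

**Theorem 3.** Let $N\ge C$. On $\mathcal B_\nu(H,R)$ and on $\mathcal C(H,R)$, the following hold in every dimension.

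(i) Algorithm (5) with $K=\lfloor cN\rfloor$ respects the energy budget and satisfies $\operatorname{Gap}(z(T))\le C\varepsilon(N)$.

(ii) There is a deterministic algorithm that measures only $F$, respects the peak budget, and satisfies $\operatorname{Gap}(z(T))\le\varepsilon(N)(\log N)^C$.

The proof is in Appendix C.

### 3.4 Discussion of Results

Theorems 1 and 3 give the following optimal rates. They are sharp up to constants under the fuel and energy budgets, and up to logarithms under the peak budget.

| Class | $p=2$ | $p=3$ | General $p$ |
|---|---|---|---|
| Bilinear, bounded gradient variation | $T^{-2}$ | $T^{-1}$ | $T^{-p/(2p-3)}$ |
| Bilinear, Lipschitz gradient | $T^{-8}$ | $T^{-4}$ | $T^{-4p/(2p-3)}$ |
| General, Lipschitz gradient | $T^{-4}$ | $T^{-2}$ | $T^{-2p/(2p-3)}$ |

The first two rows are also the optimal rates for convex minimization. As $p\to\infty$, the three exponents tend to $1/2$, $2$ and $1$. These are the classical query exponents for nonsmooth minimization, smooth minimization and smooth saddle point problems.

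When queries of $F$ are counted, bilinear coupling already forces the rate $1/k$ (see Ouyang and Xu (2021)). Here it costs nothing, whatever the size of $A$, whereas general coupling halves the exponent.

Several ingredients come from earlier work.

- Smoothed maxima of affine functions are used as hard instances by Guzmán and Nemirovski (2015), and with random directions by Diakonikolas and Guzmán (2020). Li et al. (2026) give a convex-concave chain that hides all derivatives. Our chain is different and uses the saddle envelope of Attouch and Wets (1983).
- Recursion (5b) is Nesterov's method with an implicit skew term (see Chen and Wei (2023); He and Fang (2026)). Hölder gradients are handled as in Devolder et al. (2014).
- Recursion (5c) is a single-call anchored method. Its potential function follows Yoon and Ryu (2021), Lee and Kim (2021), and Tran-Dinh and Luo (2021).
- Weighted square summability in Nesterov's method was observed by Shi et al. (2022). The nesting used for Theorem 3(ii) is related to Lan (2016) and Carmon et al. (2020).

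The new steps are the lower bound in terms of control effort (Lemma 1) and the two constructions of trajectories that meet it.

## 4. APPLICATION TO SETTLING TIME

Many flows reach an optimizer in finite time (see Cortés (2006); Garg and Panagou (2021)). Our results determine how short this time can be when the control effort is limited.

**Corollary 1.** Restrict $\mathcal B_1(H,R)$ or $\mathcal C(H,R)$ to functions that are $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, where $H/\mu\ge C$. Let $T^*$ be the infimum of the horizons for which, in every dimension, some deterministic algorithm respects the energy budget and always outputs the exact saddle point. Up to constants depending only on $p$,
$$T^*\asymp(R/a)^{1/p}(H/\mu)^{\theta/2}\ \text{ for }\mathcal B_1,\qquad T^*\asymp(R/a)^{1/p}(H/\mu)^{\theta}\ \text{ for }\mathcal C.$$
For $p=2$, the exponents of $H/\mu$ are $1/8$ and $1/4$.

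*Proof.* Let $n_\mu=\sqrt{H/\mu}$ for $\mathcal B_1$ and $n_\mu=H/\mu$ for $\mathcal C$. We have $Q(z,z^*)\ge\frac\mu2\|z-z^*\|^2$. Hence Theorem 3(i) with $N=Cn_\mu$ ends at rest within $R/2$ of $z^*$. Recenter there and repeat with the radii $2^{-i}R$. The durations $(2^{-i}R/a)^{1/p}N^\theta$ have a sum of the stated order. The concatenated trajectory respects the energy budget and ends at $z^*$.

Conversely, take $L$ in the unrestricted class with constants $(H/2,R)$. Apply an exact algorithm to $L+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$. Its output satisfies $F(\hat z)=-\mu\hat z$. Monotonicity gives $\langle\hat z,\hat z-z^*\rangle\le0$, so $\|\hat z\|\le R$ and the regularized problem is admissible. Moreover,
$$Q(\hat z,z^*)\le\mu\langle\hat z,z^*-\hat z\rangle\le\mu R^2.$$
Theorem 1, with $a$ increased if $N<1$, gives $\max\{N,1\}\ge cn_\mu$. Since $H/\mu$ is large, $N\ge cn_\mu$. ∎

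## 5. CONCLUSIONS

Limiting the acceleration makes the optimal rate of continuous-time optimization a well-posed question. Under this limit, Nesterov-type flows are optimal for $C^2$ problems with bounded gradient variation and bounded coupling. With Lipschitz gradients, the optimal exponents are $8$ for bilinear coupling and $4$ for general coupling.

The lower bounds need a dimension polynomial in the horizon. Theorem 3 uses exact measurements, a known horizon and known class parameters. It remains open whether the logarithm in Theorem 3(ii) is necessary, and what the rate is for general coupling without a Lipschitz gradient.

## REFERENCES

Attouch, H. and Wets, R.J.-B. (1983). A convergence theory for saddle functions. *Trans. Amer. Math. Soc.*, 280, 1–41.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., and Tian, K. (2020). Acceleration with a ball optimization oracle. In *NeurIPS*.

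Chen, L. and Wei, J. (2023). Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv:2303.09009.

Cortés, J. (2006). Finite-time convergent gradient flows with applications to network consensus. *Automatica*, 42, 1993–2000.

Devolder, O., Glineur, F., and Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 37–75.

Diakonikolas, J. and Guzmán, C. (2020). Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.*, 21.

Garg, K. and Panagou, D. (2021). Fixed-time stable gradient flows: Applications to continuous-time optimization. *IEEE Trans. Automat. Control*, 66, 2002–2015.

Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31, 1–14.

He, X. and Fang, Y.-P. (2026). Fast primal-dual methods for convex-concave bilinear saddle point problems: Continuous-time dynamics and discrete algorithms. arXiv:2606.18724.

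He, X., Hu, R., and Fang, Y.-P. (2024). A second order primal-dual dynamical system for a convex-concave bilinear saddle point problem. *Appl. Math. Optim.*, 89.

Lan, G. (2016). Gradient sliding for composite optimization. *Math. Program.*, 159, 201–235.

Lee, S. and Kim, D. (2021). Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In *NeurIPS*.

Li, Y., Zhang, H., Zhang, C., Wu, W., Zheng, C., Fang, C., Li, H., and Lin, Z. (2026). Near-optimal higher-order oracle complexity for convex-concave minimax optimization. arXiv:2609.28246.

Muehlebach, M. and Jordan, M.I. (2020). Continuous-time lower bounds for gradient-based algorithms. arXiv:2002.03546.

Nemirovskii, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 27, 372–376.

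Ouyang, Y. and Xu, Y. (2021). Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185, 1–35.

Shi, B., Du, S.S., Jordan, M.I., and Su, W.J. (2022). Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.*, 195, 79–148.

Su, W., Boyd, S., and Candès, E.J. (2016). A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *J. Mach. Learn. Res.*, 17(153), 1–43.

Tran-Dinh, Q. and Luo, Y. (2021). Halpern-type accelerated and splitting algorithms for monotone inclusions. arXiv:2110.08150.

Ushiyama, K., Sato, S., and Matsuo, T. (2022). Essential convergence rate of ordinary differential equations appearing in optimization. arXiv:2206.02599.

Ushiyama, K., Sato, S., and Matsuo, T. (2025). Essential convergence rates of continuous-time models for optimization methods. arXiv:2512.23317.

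Wibisono, A., Wilson, A.C., and Jordan, M.I. (2016). A variational perspective on accelerated methods in optimization. *Proc. Natl. Acad. Sci.*, 113, E7351–E7358.

Yoon, T. and Ryu, E.K. (2021). Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In *ICML*.

Zeng, X., Dou, L., and Chen, J. (2020). Accelerated first-order continuous-time algorithm for solving convex-concave bilinear saddle point problem. In *21st IFAC World Congress*.

## Appendix A. PROOF OF THEOREM 1

We construct a random problem with finitely many values on which every deterministic algorithm has the stated error with probability at least $1/4$. Averaging over the random choice of the algorithm then gives one fixed problem.

**Step (i): hiding directions.** Let $n\ge2$ and $D=4n^{2p+4}$. Fix $3n$ disjoint blocks of $D$ coordinates. Choose $v_1,\dots,v_{3n}$ independently, with $v_j$ uniform among the $2D$ signed coordinate vectors of block $j$. These vectors are orthonormal, and for fixed $\xi$,
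$$\mathbb E|\langle v_j,\xi\rangle|\le\|\xi\|/\sqrt D.\tag{A.1}$$
Write $Vz=(\langle v_j,z\rangle)_{j\le3n}$. For $\delta>0$, define
$$U_k=\{s\in\mathbb R^{3n}:\ |s_j|\le\delta(1+(k-j)_+)^p\text{ for all }j\}.$$

**Lemma 1.** For $n<k\le3n$, let $L_k$ be a member of the class determined by $v_1,\dots,v_k$. Suppose that, for $n<k\le2n$, $L_{3n}=L_k$ on a neighborhood of $\{z:Vz\in U_k\}$. Suppose also that
$$a(2T/n)^p\le\delta/2.\tag{A.2}$$
Then a deterministic algorithm that respects the fuel budget has the same output on $L_{3n}$ and $L_{2n}$ with probability at least $3/4$.

*Proof.* Let $z^k$ be the trajectory on $L_k$, and put $z=z^{3n}$. For $n<i<2n$ and $j>i$, set
$$I_{ij}=T^{p-1}\int_0^T|\langle v_j,(z^i)^{(p)}\rangle|\,dt.$$
The trajectory $z^i$ is independent of $v_j$. By (A.1) and (A.2),
$$\mathbb EI_{ij}\le\frac{aT^p}{\sqrt D}\le\frac{\delta}{16n^2}.$$
There are fewer than $2n^2$ pairs. By Markov's inequality, all $I_{ij}$ are at most $\delta/2$ with probability at least $3/4$. Assume this event.

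Define a clock that counts both time and effort:
$$\omega(t)=t+\frac1a\int_0^t\|z^{(p)}\|\,ds.$$
It is continuous and strictly increasing, and $\omega(T)\le2T$. Put $\sigma=2T/n$. For $0\le k\le2n$, define $t_k$ by $\omega(t_k)=\min\{(k-n)_+\sigma,\omega(T)\}$. Then $t_k=0$ for $k\le n$, and $t_{2n}=T$. For $i<k$,
$$t_k-t_i\le(k-i)\sigma,\qquad\int_{t_i}^{t_k}\|z^{(p)}\|\,ds\le a(k-i)\sigma.$$

We show by induction on $k=n+1,\dots,2n$ that $Vz(t)\in U_k$ and $z(t)=z^k(t)$ for $t\le t_k$. Fix $j$ and let $i=\min\{j,k\}-1$, so that $i<j$. Either $t_i=0$, or $n<i<k$ and $z=z^i$ on $[0,t_i]$. Split the integral in
$$z(t)=\int_0^t\frac{(t-s)^{p-1}}{(p-1)!}z^{(p)}(s)\,ds$$
at $\min\{t,t_i\}$. For $t\le t_k$, this gives
$$|\langle v_j,z(t)\rangle|\le\frac\delta2+a\big((k-i)\sigma\big)^p\le\delta(k-i)^p.$$
Since $k-i=1+(k-j)_+$, we obtain $Vz(t)\in U_k$. Definition 1(b) now gives $z=z^k$ on $[0,t_k]$. For $k=2n$, it also gives equality of the outputs. ∎

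In both constructions below, $\delta$ is a constant multiple of $Rn^{-3/2}$. By (3), condition (A.2) therefore holds with $n=\lceil CN\rceil$. The blocks fit because $3nD\le CN^{2p+5}$.

**Step (ii): the bilinear class.** Place all blocks in $x$. Set $\rho=R/\sqrt{3n}$, $\delta=\rho/(48n)$ and
$$h_k(s)=\max\Big\{0,\ \max_{j\le k}(\rho-8j\delta-s_j)\Big\}.$$
Form the Moreau envelope $\min_{s'}\{h_k(s')+\|s-s'\|^2/(2\delta)\}$. Convolve it with a fixed smooth probability density supported in the ball of radius $\delta$, and call the result $\tilde h_k$.

The function $\tilde h_k$ is convex, $C^\infty$ and $1$-Lipschitz. It has a $1/\delta$-Lipschitz gradient and depends only on $s_1,\dots,s_k$. Since $h_k$ is $1$-Lipschitz, the minimizer in the envelope lies within $\delta$ of $s$. Hence $\tilde h_k(s)$ is determined by the values of $h_k$ within distance $2\delta$ of $s$, and lies between their minimum and maximum.

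Put $L_k(z)=\frac12H\delta^\nu\tilde h_k(Vz)$. At two points at distance $r$, its gradients differ by at most
$$\tfrac12H\delta^\nu\min\{2,r/\delta\}\le Hr^\nu.$$
It is nonnegative and vanishes at $z^*=\rho\sum_jv_j$, which has norm $R$. Thus $L_k\in\mathcal B_\nu(H,R)$.

If $s$ is within $3\delta$ of $U_k$, then $|s_j|\le4\delta$ for $j\ge k$. The $k$th affine piece then dominates all later ones, so $h_{3n}(s)=h_k(s)$. Hence $\tilde h_{3n}=\tilde h_k$ within distance $\delta$ of $U_k$, and Lemma 1 applies.

The output on $L_{2n}$ is independent of $v_{3n}$. Its inner product with $v_{3n}$ is therefore nonpositive with probability at least $1/2$. So, with probability at least $1/4$, the output on $L_{3n}$ satisfies $\langle v_{3n},\hat z\rangle\le0$. In that case $\tilde h_{3n}(V\hat z)\ge\rho/2-2\delta\ge\rho/4$, and
$$Q(\hat z,z^*)\ge H\delta^\nu\rho/8\ge c\,\varepsilon(N).$$

**Step (iii): the general class.** Place the odd blocks in $x$ and the even blocks in $y$. Set
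$$\mu=\frac1{3n},\qquad\lambda=2^{-p-3},\qquad\eta=\frac{R}{5(3n)^{3/2}},\qquad\delta=\frac{\lambda\eta}4.$$
Let $\Gamma$ be the skew matrix given by $(\Gamma r)_j=r_{j+1}-r_{j-1}$, with $r_0=r_{3n+1}=0$. Define
$$r_j^*=\eta\min\{2j,\,3n+1-j\},\qquad B(r)=(\mu I+\Gamma)(r-r^*).$$
We have $0\le\mu r_j^*\le\eta$ and $|(\Gamma r^*)_j|\le4\eta$. For $j\ge n+2$, $(\Gamma r^*)_j=-2\eta$. Hence
$$|B(0)_j|\le5\eta\ \text{ for all }j,\qquad B(0)_j\ge\eta\ \text{ for }j\ge n+2.\tag{A.3}$$

The matrix $\Gamma$ couples only entries of opposite parity. Thus $B$ is the saddle field of a quadratic $\psi(r)$ that is convex in the odd entries and concave in the even entries. Let $\Omega_k=\{r\ge0:r_j=0\text{ for }j>k\}$. With $r$ ranging over $\Omega_k$, define
$$L_k(x,y)=H\min_{r_{\rm odd}}\max_{r_{\rm even}}\Big\{\lambda\psi(r)+\tfrac12\Big\|x-\sum_{j\text{ odd}}r_jv_j\Big\|^2-\tfrac12\Big\|y-\sum_{j\text{ even}}r_jv_j\Big\|^2\Big\}.$$
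This function is determined by $v_1,\dots,v_k$. For $s=Vz$, the unique inner saddle point $r=P_k(s)\in\Omega_k$ is characterized by
$$r_j=(s_j-\lambda B(r)_j)_+,\qquad j\le k.\tag{A.4}$$
Adding the variational inequalities for two arguments gives
$$\langle P_k(s)-P_k(s'),s-s'\rangle\ge(1+\lambda\mu)\|P_k(s)-P_k(s')\|^2.$$
By the envelope theorem, $L_k$ is $C^1$, with saddle field $H(z-V^\top P_k(Vz))$. The last inequality shows that this field is $H$-Lipschitz and $(H\lambda\mu/2)$-strongly monotone.

Its zero is $V^\top r^k$, where $r^k$ solves the variational inequality for $B$ on $\Omega_k$. From $\langle B(r^k),r^k\rangle\le0$ and (A.3), we get $\|r^k\|\le\|B(0)\|/\mu\le R$. Thus $L_k\in\mathcal C(H,R)$. The saddle point of $L_{3n}$ is $z^*=V^\top r^*$.

Now let $n<k\le2n$, $s\in2U_k$ and $r=P_k(s)$. Since $r\ge0$, (A.3) and (A.4) give $r_j\le|s_j|+\lambda r_{j-1}+5\lambda\eta$. Using $(1+i)^p\le2^{ip}$, we obtain
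$$r_k\le\sum_{i\ge0}\lambda^i\big(2\delta(1+i)^p+5\lambda\eta\big)\le4\delta+10\lambda\eta\le\eta/2.$$
For $j>k$, it follows that
$$s_j-\lambda B(r)_j=s_j+\lambda r_{j-1}-\lambda B(0)_j\le2\delta+\lambda\eta/2-\lambda\eta=0.$$
So $r$ satisfies (A.4) for every $j\le3n$, that is, $r=P_{3n}(s)$. Hence $L_{3n}=L_k$ whenever $Vz\in2U_k$, and Lemma 1 applies.

The vector $u=\sum_{j>2n}r_j^*v_j$ is symmetrically distributed and independent of the output on $L_{2n}$. It satisfies
$$\langle z^*,u\rangle=\|u\|^2\ge\eta^2n^3/3\ge cR^2.$$
As in Step (ii), $\langle\hat z,u\rangle\le0$ with probability at least $1/4$. Then $\|\hat z-z^*\|\ge\|u\|$. Strong convexity and concavity give
$$Q(\hat z,z^*)\ge\tfrac14H\lambda\mu\|u\|^2\ge cHR^2/N.\qquad∎$$

## Appendix B. PROOF OF THEOREM 2

Let $w=z+\frac t2\dot z$. We use the Lyapunov function of Zeng et al. (2020), with an arbitrary reference point $u$:
$$V_u=\beta t^2Q(z,u)+2\|w-u\|^2+(\alpha-3)\|z-u\|^2.$$
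By (4), $2\dot w=-(\alpha-3)\dot z-\beta t(\nabla\Phi(z)+Jw)$. Using (2) and $\langle J(w-u),w-u\rangle=0$, we get
$$\dot V_u=2\beta t\big[\Phi(z)-\Phi(u)-\langle\nabla\Phi(z),z-u\rangle\big]-(\alpha-3)t\|\dot z\|^2\le0.$$
Since $\nabla\Phi(z^*)=-Jz^*$, we have $\|\nabla\Phi(0)\|\le2H$, so $Q(0,u)\le2H\|u\|$. Also $\beta t_0^2=R/(2H)$. Hence
$$V_u(t)\le R\|u\|+(\alpha-1)\|u\|^2.$$
For $\|u\|\le2R$, this gives $\operatorname{Gap}(z(t))\le4\alpha R^2/(\beta t^2)$, which is the stated rate.

For $u=z^*$, it gives $\|w-z^*\|\le R'$, where $R'=R\sqrt{\alpha/2}$. Because $(t^2z)'=2tw$ and $z(t_0)=w(t_0)$, the point $z(t)$ is an average of earlier values of $w$. Thus $\|z-z^*\|\le R'$ and $\|\dot z\|\le4R'/t$. Moreover,
$$\|\nabla\Phi(z)+Jw\|\le H+\|A\|R'\le2HR'/R.$$
Equation (4) now yields $\|\ddot z\|\le(4\alpha+1)R'/t_0^2\le a$.

These bounds extend the unique local solution to all $t\ge t_0$. The values of $L$ near the trajectory determine $J$ and $\nabla\Phi$ there, so uniqueness also gives Definition 1(b). ∎

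## Appendix C. PROOF OF THEOREM 3

We analyze (5) in a form that allows each of its steps to be replaced by a whole run.

**Step (i): runs.** A *run* of length $K$ from $z_0=w_0$ produces pairs $(\bar w_k,w_k)$ and numbers $r_k\ge\|\bar w_k-w_{k-1}\|$. With $\tau_k$ as in (5b) or (5c), it sets
$$\pi_k(w)=(1-\tau_k)z_{k-1}+\tau_kw,\qquad q_k=\pi_k(w_{k-1}),\qquad z_k=\pi_k(\bar w_k).$$
The run has *radius* $\rho$ if $\|w_k-w_0\|\le\rho$ for all $k$ and $\sum_kr_k^2\le\rho^2$. All its points then lie within $2\rho$ of $w_0$. For $1\le k<K$,
$$q_{k+1}-q_k=\tau_{k+1}(w_k-z_k)+\tau_k(\bar w_k-w_{k-1}),\qquad\|q_{k+1}-q_k\|\le C\rho/k.\tag{C.1}$$

*Bilinear case.* Consider a pair $(\phi,M)$, where $\phi$ is convex and $C^1$, and $M$ is a known affine monotone map. It has *type* $(\Lambda,\epsilon)$ if, for all $w,w'$,
$$\phi(w')\le\phi(w)+\langle\nabla\phi(w),w'-w\rangle+\tfrac\Lambda2\|w'-w\|^2+\epsilon.$$
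Put $\mathcal Q(w,u)=\phi(w)-\phi(u)+\langle Mw,w-u\rangle$. For the pair $(\Phi,J)$, this equals $Q$. A *step* from $w$, of size $r\ge\|\bar w-w\|$ and error $e$, is a pair $(\bar w,w^+)$ such that
$$\mathcal Q(\bar w,u)+\tfrac12\|w^+-u\|^2+\tfrac14r^2\le\tfrac12\|w-u\|^2+e\quad\text{for all }u.\tag{C.2}$$

For type $(1/2,\epsilon)$, the *basic step* $\bar w=w^+=(I+M)^{-1}(w-\nabla\phi(w))$ has size $r=\|w^+-w\|$ and error $\epsilon$. Indeed,
$$\mathcal Q(w^+,u)\le\langle w-w^+,w^+-u\rangle+\tfrac14r^2+\epsilon,$$
and expanding the inner product gives (C.2).

To run on a pair of type $(\Lambda,\epsilon)$, put $\sigma_k=k(k+1)/(K(K+1))$. Let $(\bar w_k,w_k)$ be a step from $w_{k-1}$, of size $r_k$ and error $e$, for the subproblem $(\sigma_k\phi\circ\pi_k,\ \sigma_k\tau_kM)$. This subproblem has type $(4\Lambda/K^2,\epsilon)$.

We have $\sigma_k(1-\tau_k)=\sigma_{k-1}$, and both $\phi$ and $w\mapsto\langle Mw,w-u\rangle$ are convex. Hence the $\mathcal Q$-value of the subproblem at $(\bar w_k,u)$ is at least $\sigma_k\mathcal Q(z_k,u)-\sigma_{k-1}\mathcal Q(z_{k-1},u)$. Summing (C.2) gives
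$$\sigma_k\mathcal Q(z_k,u)+\tfrac12\|w_k-u\|^2+\tfrac14\sum_{i\le k}r_i^2\le\tfrac12\|w_0-u\|^2+ke.\tag{C.3}$$
If $u^*$ is a zero of $\nabla\phi+M$, then
$$\mathcal Q(w,u^*)\ge\langle Mw-Mu^*,w-u^*\rangle\ge0.\tag{C.4}$$
So the run has radius $2(\Delta^2+2Ke)^{1/2}$, where $\Delta=\|w_0-u^*\|$.

*General case.* Let $G$ be monotone and $\Lambda$-Lipschitz. A *step* from $w$ is a point $\bar w=w^+$ such that
$$\|w^++G(w^+)\|\le r/4,\qquad r=\|w^+-w\|.$$
For $\Lambda\le1/4$, the *basic step* $w^+=-G(w)$ has this property. To run on $G$, let $w_k$ be a step from $w_{k-1}$ for the operator $\frac kKG\circ\pi_k-w_0$. This operator is monotone and $\Lambda/K$-Lipschitz.

Let $G(u^*)=0$ and $\Delta=\|w_0-u^*\|$. We claim that
$$\|G(z_K)\|\le2\Delta,\quad\text{and the run has radius }3\Delta.\tag{C.5}$$
Translate so that $w_0=0$. Put $\tilde w_k=-\frac kKG(z_k)$ and $r_0=0$. Then $\|w_k-\tilde w_k\|\le r_k/4$ for $k\ge0$. We have $w_k-z_k=(k-1)(z_k-z_{k-1})$ and $w_k-z_{k-1}=k(z_k-z_{k-1})$, so monotonicity gives
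$$\langle\tilde w_k,w_k-z_k\rangle\le\langle\tilde w_{k-1},w_k-z_{k-1}\rangle.$$
Therefore $E_k=\frac12\|\tilde w_k\|^2-\langle\tilde w_k,z_k\rangle$ satisfies
$$E_k-E_{k-1}\le\tfrac12\|\tilde w_k-w_k\|^2-\tfrac12\|\tilde w_{k-1}-w_k\|^2\le\frac{r_k^2+r_{k-1}^2}{32}-\frac{r_k^2}4.$$
Also $E_0=0$, and $\langle G(z_k),z_k-u^*\rangle\ge0$ gives $E_k\ge\frac12\|\tilde w_k-u^*\|^2-\frac12\Delta^2$. Summing,
$$\|\tilde w_k-u^*\|^2+\tfrac38\sum_{i\le k}r_i^2\le\Delta^2,$$
which proves (C.5).

**Step (ii): accuracy.** A procedure for making steps has *strength* $(n,\vartheta)$, where $n\ge\vartheta\ge1$, if it handles:

- in the bilinear case, every pair of type $(n^2/(2\vartheta),\epsilon)$, with error $\vartheta n\epsilon$, for every $\epsilon\ge0$;
- in the general case, every monotone $n/(4\vartheta)$-Lipschitz operator.

The basic steps have strength $(1,1)$. We show that $K$ steps of strength $(n,\vartheta)$ give a run from the origin for problem (1) with
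$$\text{radius }3R\quad\text{and}\quad\operatorname{Gap}(z_K)\le40\,\vartheta\,\varepsilon(\bar n),\qquad\bar n=Kn.\tag{C.6}$$

In the bilinear case, put $\ell=R\bar n^{-3/2}$ and $\beta=\bar n^2\ell^{1-\nu}/(16\vartheta H)$. Since $r^{1+\nu}\le\ell^{1+\nu}+\ell^{\nu-1}r^2$, the pair $(\beta\Phi,\beta J)$ has type
$$\Big(\frac{\bar n^2}{8\vartheta},\ \frac{R^2}{16\vartheta\bar n}\Big).$$
Its subproblems can therefore be handled with $Ke=R^2/16$, and the run has radius $3R$. By (C.3),
$$\operatorname{Gap}(z_K)\le\frac{33R^2}{16\beta}=33\,\vartheta\,\varepsilon(\bar n).$$

In the general case, run on $G=\bar nF/(4\vartheta H)$. By (C.5), $\|F(z_K)\|\le8\vartheta HR/\bar n$. Also $\|z_K\|\le3R$, since $z_K$ is an average of the $w_k$. Hence $\operatorname{Gap}(z_K)\le5R\|F(z_K)\|$, and (C.6) follows.

With basic steps, these two runs are exactly (5b) and (5c).

**Step (iii): the energy budget.** In algorithm (5), $\bar w_k=w_k$, and so
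$$w_k-z_k=(1-\tau_k)\big[(w_{k-1}-z_{k-1})+(w_k-w_{k-1})\big].$$
Moreover, $|\tau_{k+1}(1-\tau_k)-\tau_k|\le C/k^2$. Taking differences in (C.1) gives
$$\|d_k\|\le C\Big(\frac R{k^2}+\frac{r_k+r_{k-1}}k\Big),\qquad2\le k<K.$$
For $k\in\{1,K,K+1\}$, (C.1) and $\|z_K-q_K\|\le CR/K$ give $\|d_k\|\le CR/k$. Since the run has radius $3R$,
$$\sum_{k=1}^{K+1}k^2\|d_k\|^2\le CR^2.\tag{C.7}$$

The curve $Z$ vanishes for $s\le1$. On $[k,k+1]$, it satisfies $\|Z'\|\le CR/k$ and $\|Z^{(j)}\|\le C\|d_k\|$ for $2\le j\le p$. Write the clock in (5d) as $t=t_1s^\theta$, where $t_1=T(K+2)^{-\theta}$.

Since $t\frac d{dt}=\theta^{-1}s\frac d{ds}$, the vector $t^pz^{(p)}$ is a fixed linear combination of the vectors $s^jZ^{(j)}(s)$, $1\le j\le p$. Hence, for $s\in[k,k+1]$,
$$\|z^{(p)}\|\le Ct_1^{-p}k^{3/2-p}\big(R+k^p\|d_k\|\big),\qquad\frac{dt}{ds}\le\frac Tk.$$
By (C.7) and (3),
$$\frac1T\int_0^T\|z^{(p)}\|^2dt\le Ct_1^{-2p}\sum_k\big(R^2k^{2-2p}+k^2\|d_k\|^2\big)\le Ca^2\Big(\frac{K+2}N\Big)^{2p-3}.$$
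This is at most $a^2$ for $K=\lfloor cN\rfloor$ and $N\ge C$. Together with (C.6), it proves part (i).

**Step (iv): turning a run into a step.** Let $K\ge80$. From $K$ steps of strength $(n,\vartheta)$, we build one step of strength $(Kn,20\vartheta)$. If the new step has size $r$, the underlying run will have radius $4r$.

*General case.* Let $G$ be monotone and $\Lambda$-Lipschitz, with $\Lambda=Kn/(80\vartheta)\ge1$. Run from $w_0$ on $10(I+G)$. Its subproblems have Lipschitz constant at most $20\Lambda/K=n/(4\vartheta)$, as required.

This operator is strongly monotone and has a zero $u^*$. By (C.5), $\|z_K+G(z_K)\|\le\Delta/5$, and hence $\|z_K-u^*\|\le\Delta/5$. Thus $r=\|z_K-w_0\|\ge4\Delta/5$. So $z_K$ is a step for $G$, and $3\Delta\le4r$.

*Bilinear case.* Let $(\phi,M)$ have type $(K^2n^2/(40\vartheta),\epsilon)$. Run from $w_0$ on the modified pair $(3\phi,\ 3M+2(\cdot-w_0))$. Its subproblems have type $(n^2/(2\vartheta),3\epsilon)$, so $e=3\vartheta n\epsilon$. In terms of the function $\mathcal Q$ of the original pair, (C.3) implies
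$$3\mathcal Q(z_K,u)+\|z_K-w_0\|^2+\|z_K-u\|^2+\tfrac12\|w_K-u\|^2\le\tfrac32\|w_0-u\|^2+Ke.$$
Set
$$\bar w=z_K,\qquad w^+=\frac{2z_K+w_K}3,\qquad r^2=\|z_K-w_0\|^2+Ke.$$
By convexity of the squared norm, (C.2) holds with error $Ke\le20\vartheta Kn\epsilon$.

Let $u^*$ be the zero of the modified operator, which is continuous and strongly monotone. By (C.3) and (C.4), $2\|z_K-u^*\|^2\le\Delta^2/2+Ke$. Hence
$$\Delta^2\le2\|z_K-w_0\|^2+\Delta^2/2+Ke.$$
This gives $\Delta^2+2Ke\le4r^2$, so the run has radius $4r$.

**Step (v): the peak budget.** Let $\gamma=1/p$. A *tour* of a procedure leaves its starting point, visits its evaluation points in order, and returns. The *cost* of the tour is the sum of the $\gamma$th powers of the lengths of its legs. By stopping at each vertex, a tour of cost $W$ can be followed under the peak budget in time $Ca^{-\gamma}W$.

A step procedure has *price* $P$ if every step of size $r$ has a tour of cost at most $Pr^\gamma$. Basic steps have price $0$.

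Consider a run of radius $\rho$ whose steps have price $P$. An evaluation of subproblem $k$ at $w$ requires one evaluation of the parent problem at $\pi_k(w)$. The tour of step $k$ thus becomes a tour based at $q_k$, of cost at most $P(\tau_kr_k)^\gamma$. Since $2\gamma/(2-\gamma)\le2/3$, Hölder's inequality gives
$$\sum_k(\tau_kr_k)^\gamma\le\rho^\gamma\Big(\sum_k\tau_k^{2\gamma/(2-\gamma)}\Big)^{1-\gamma/2}\le C\rho^\gamma K^\theta.$$
By (C.1), joining the points $q_k$ and returning costs at most $C\rho^\gamma K^{1-\gamma}$. The run therefore has cost at most
$$C\rho^\gamma\big(K^{1-\gamma}+PK^\theta\big).\tag{C.8}$$

Given $n\ge80$, put $n_0=1$ and define
$$K_j=\min\{80n_{j-1},\lfloor n/n_{j-1}\rfloor\},\qquad n_j=K_jn_{j-1},$$
for as long as $K_j\ge80$. Let $m$ be the last index. Then $n/80<n_m\le n$. Also $n_j=80n_{j-1}^2$ for $j<m$, so $m\le1+\log_2\log_2n$.

Apply Step (iv) successively with $K_1,\dots,K_{m-1}$. The $j$th procedure has strength $(n_j,20^j)$. By (C.8) with $\rho=4r$, its price satisfies
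$$P_j\le C\big(K_j^{1-\gamma}+P_{j-1}K_j^\theta\big).$$
Since $\gamma/2\le\theta$ and $K_j\le80n_{j-1}$, we have $K_j^{1-\gamma}=K_j^\theta K_j^{\gamma/2}\le3n_j^\theta$. By induction, $P_j\le C^jn_j^\theta$.

Finally, perform the run of Step (ii) with $K_m$ steps of the last procedure, move to its final point, and remain there. By (C.8), the time used is at most $C^m(R/a)^{1/p}n^\theta$. By (C.6), the gap is at most $C^m\varepsilon(n)$.

The factors $C^m$ are bounded by a fixed power of $\log n$. Choose $n=N/(\log N)^{C'}$, with $C'$ large and depending only on $p$. For $N\ge C$ we have $n\ge80$, and by (3) the time is at most $T$. The gap is at most $\varepsilon(N)(\log N)^C$, which proves part (ii). ∎
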